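# Dynamical Linear Bandits: Minimax Regret and Adaptation to Unknown Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

When actions feed a hidden state, their consequences reach the reward slowly, and so does the noise. The Dynamical Linear Bandit (DLB) of Mussi, Metelli, and Restelli (2023) models this through an unknown stable linear system. Let $\rho$ be its spectral radius and $\tau=1/(1-\rho)$. Their algorithm, which must be given a bound on $\rho$, has regret $\widetilde{\mathcal O}(d\tau^{3/2}\sqrt T)$, their lower bound has order $d\sqrt{\tau T}$, and the gap was left open. In this paper, we determine the minimax regret up to a universal constant. For noise level $\sigma$, state radius $X\le\infty$, and large enough $T$, it is
$$d\sqrt T\,\big(\sigma+\min\{\sigma\tau,\;X\sqrt\tau\}\big).$$
Thus the rate is $d\sqrt{\tau T}$ under the original assumptions and $d\tau\sqrt T$ for unbounded states, with no logarithmic factors. The upper bound is attained by an anytime algorithm, DynLin-Bridge. When given no information on $\rho$ or $\sigma$, the same algorithm keeps both rates as its leading term. For bounded states, it then pays an additive $\widetilde{\mathcal O}(d\tau^2)$, and we prove that this power of $\tau$ cannot be reduced.

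## 1. Introduction

In many sequential decision problems, today's feedback is the result of many earlier decisions. An advertising budget, for example, builds an awareness that cannot be measured and that turns into sales over weeks. A learner who wants to know the long-run value of an action faces two difficulties. The effect of previous actions has not yet faded, and consecutive rewards are so correlated that each one carries little new information. How long these effects last is usually unknown too.

Mussi et al. (2023) formalized this scenario as the *Dynamical Linear Bandit* (DLB). Their algorithm, DynLin-UCB, receives an upper bound $\overline\rho<1$ on the spectral radius $\rho$ of the dynamics. It repeats each action until the system is close to its steady state and retains only the last reward. With $\tau=1/(1-\rho)$ and $\overline\tau=1/(1-\overline\rho)$, their main theorem bounds the expected regret by
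$$\mathcal O\Big(d\sigma\overline\tau\sqrt T(\log T)^{3/2}+\overline\tau^{3/2}\sqrt{dT}(\log T)^2+\tau^2\Big).\tag{1}$$
They also give a lower bound of order $d\sqrt{\tau T}$ and ask which of the two bounds is loose. To our knowledge, these are still the best results for DLBs.

In this work, we do not wait for the steady state. Over a block of rounds in which the action is constant, the transients telescope and the sum of the rewards is a martingale plus a linear trend, up to two boundary terms. A few long blocks therefore suffice for estimation. The same blocks also tell us how accurate the estimate is, through the distance between the cumulative reward and a straight line.

**Contributions** In Section 2, we identify the effective noise level of a DLB and prove two lower bounds: one on the minimax regret and one on the cost of not knowing $\rho$. In Section 3, we present DynLin-Bridge, a self-normalized inequality that justifies its accuracy test, and its regret bound. Section 4 discusses the literature and the origin of the tools we use. All proofs are in Appendix A. The table summarizes the results for $\sigma=1$ and $\overline\rho=\rho$.

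| | State | Uses $\rho$ | Upper bound | Lower bound |
|---|---|---|---|---|
| Mussi et al. (2023) | bounded | yes | $\widetilde{\mathcal O}(d\tau\sqrt T+\tau^{3/2}\sqrt{dT}+\tau^2)$ | $d\sqrt{\tau T}$ (Gaussian instances) |
| This paper | bounded | yes | $\mathcal O(d\sqrt{\tau T})$ | $d\sqrt{\tau T}$ |
| This paper | unbounded | yes | $\mathcal O(d\tau\sqrt T+\tau^2)$ | $d\tau\sqrt T$ |
| This paper | bounded | no | $\mathcal O(d\sqrt{\tau T})+\widetilde{\mathcal O}(d\tau^2)$ | additive $\tau^2$ is necessary |

**Notation** We write $[k]=\{1,\dots,k\}$, $\|\mathbf x\|_{\mathbf V}^2=\mathbf x^\top\mathbf V\mathbf x$, and $\log_2^+x=\max\{0,\log_2x\}$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm. A random vector $\mathbf x$ is $\sigma^2$-subgaussian if $\mathbb E\exp\langle\mathbf z,\mathbf x\rangle\le\exp(\sigma^2\|\mathbf z\|^2/2)$ for all $\mathbf z$. The letter $C$ denotes a universal constant that may change between occurrences.

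## 2. Setting

In this section, we recall the model (Section 2.1), decompose its rewards (Section 2.2), and state the lower bounds (Section 2.3).

### 2.1 Problem Formulation

At round $t$, the learner selects $\mathbf u_t$ in a known compact set $\mathcal U\subset\mathbb R^d$ and observes only $y_t$, where
$$y_t=\langle\boldsymbol\omega,\mathbf x_t\rangle+\langle\boldsymbol\theta,\mathbf u_t\rangle+\eta_t,\qquad \mathbf x_{t+1}=\mathbf A\mathbf x_t+\mathbf B\mathbf u_t+\boldsymbol\epsilon_t .$$
The parameters $\mathbf A,\mathbf B,\boldsymbol\omega,\boldsymbol\theta$, the initial state $\mathbf x_1\in\mathbb R^n$, and the order $n$ are unknown. Without loss of generality, $\mathcal U$ spans $\mathbb R^d$.

Let $\mathcal F_t$ contain everything that precedes the draw of $(\eta_t,\boldsymbol\epsilon_t)$, including $\mathbf x_t$ and $\mathbf u_t$. Given $\mathcal F_t$, both noises are zero-mean and $\sigma^2$-subgaussian. As in the original model, their laws may depend on the past.

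**Assumption 2.1 (Stability).** *There are $\rho\in[0,1)$ and $\Phi\ge1$ with $\|\mathbf A^k\|\le\Phi\rho^k$ for all $k\ge0$. We set $\tau=1/(1-\rho)$.*

The steady-state value of an action is
$$J(\mathbf u)=\langle\mathbf h,\mathbf u\rangle,\qquad \mathbf h=\boldsymbol\theta+\mathbf B^\top\mathbf g,\qquad \mathbf g=(\mathbf I-\mathbf A)^{-\top}\boldsymbol\omega .$$

**Assumption 2.2 (Boundedness).** *We have $\|\boldsymbol\theta\|\le\Theta$, $\|\boldsymbol\omega\|\le\Omega$, $\|\mathbf B\|\le B$, and, for all $\mathbf u\in\mathcal U$, $\|\mathbf u\|\le U$ and $|J(\mathbf u)|\le1$. Whatever actions are played, $\|\mathbf x_t\|\le X$ for all $t$, where $X\in(0,\infty]$.*

The assumptions of Mussi et al. (2023) are the case in which $\rho$ is the spectral radius of $\mathbf A$ and $X<\infty$. Bound (1) treats $X$ as a constant. We also allow $X=\infty$, which covers Gaussian state noise.

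**Regret** Let $J^*=\max_{\mathbf u\in\mathcal U}J(\mathbf u)$, which is the optimal average reward (Mussi et al., 2023), and let $\Delta(\mathbf u)=J^*-J(\mathbf u)\in[0,2]$. The regret and the offline regret are
$$R(T)=TJ^*-\sum_{t=1}^Ty_t,\qquad R^{\rm off}(T)=\sum_{t=1}^T\Delta(\mathbf u_t).$$

### 2.2 Reward Decomposition

Let $G=\|\mathbf g\|\le\Omega\Phi\tau$. The system enters our analysis through two numbers, the *effective noise level* $\nu$ and the *transient size* $\Gamma$:
$$\nu=\sigma+\min\big\{\sigma G,\;X\sqrt{\Omega G}\big\},\qquad \Gamma=1+GX_T+\sigma\sqrt{\log(eT)},$$
where
$$X_T=\min\Big\{X,\;\Phi\big(\|\mathbf x_1\|+BU\tau+2\sigma\sqrt{\tau\log(eT)}\big)\Big\}.$$

**Lemma 2.1 (Decomposition).** *Let $v_t=\langle\mathbf g,\mathbf x_t\rangle$ and $\xi_t=\eta_t+\langle\mathbf g,\boldsymbol\epsilon_t\rangle$. Under Assumptions 2.1 and 2.2, the following hold for any adapted sequence of actions.*

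*(a) $y_t=J(\mathbf u_t)+\xi_t+v_t-v_{t+1}$.*

*(b) For every finite stopping time $s$ and every $\mathcal F_s$-measurable $H\in[T]$,*
$$\mathbb E\Big[\sum_{t=s}^{s+H-1}\xi_t^2\,\Big|\,\mathcal F_s\Big]\le C(\nu^2H+\Gamma^2),\qquad \mathbb E\Big[\max_{s\le t<s+H}\xi_t^2\,\Big|\,\mathcal F_s\Big]\le C\Gamma^2 .$$

*(c) $|\mathbb Ev_t|\le\Gamma$ for all $t$, and $\mathbb P(\max_{t\le T}|v_t|>\Gamma)\le1/T$.*

The martingale difference $\xi_t$ charges to round $t$ the whole future effect of $\boldsymbol\epsilon_t$, so its variance can be of order $\sigma^2\tau^2$. Part (b) says that a state confined to a ball cannot sustain this variance: on average, it is at most of order $\sigma^2+X^2\tau$.

### 2.3 Regret Lower Bounds

Let $\mathcal C(d,\rho,\sigma,X)$ be the class of DLBs with $\mathbf x_1=\mathbf 0$ that satisfy the two assumptions with $\Phi=\Theta=\Omega=B=U=1$. On this class,
$$\nu\le\nu_*:=\sigma+\min\{\sigma\tau,\;X\sqrt\tau\}.$$

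**Theorem 2.2 (Lower Bound).** *Let $\sigma>0$, $X\in(0,\infty]$, and $T\ge d^2\max\{\nu_*^2,\tau\}$. For every policy, possibly randomized, there is a DLB in $\mathcal C(d,\rho,\sigma,X)$ on which*
$$\mathbb ER(T)\ge\frac{d\,\nu_*\sqrt T}{96}.$$
*This holds even if $n=1$, $\mathbf A$ is known, and the state is observed.*

The lower bound of Mussi et al. (2023) uses Gaussian state noise, for which $X=\infty$. In that case, Theorem 2.2 is larger by a factor $\sqrt\tau$. For finite $X$, our instances keep the state bounded surely.

The next result concerns policies that are not tuned to $\rho$.

**Theorem 2.3 (Cost of Adaptation).** *Let $\mathcal U=\{0,1\}$ and $1\le K\le T/8$. Suppose that a policy has $\mathbb ER(T)\le K$ on the static, noiseless instance $y_t=-u_t/2$. Then it has $\mathbb ER(T)\ge T/4$ on some DLB in $\mathcal C(1,\rho,1,1)$ with $\tau=8K$.*

For $K=\kappa\sqrt T$, this regret equals $\tau^2/(256\kappa^2)$. In particular, if $a<2$, no policy that ignores $\rho$ can guarantee $\mathcal O(\sqrt{\tau T}+\tau^a)$ for all $\tau$ and $T$.

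## 3. Algorithm

In this section, we present DynLin-Bridge (Algorithm 1). Its only input besides $\mathcal U$ is a number $\kappa>0$, a guess of $\nu$. The guarantee holds for every guess.

The algorithm runs in epochs of doubling size. Each epoch first exploits the current estimate of $\mathbf h$ and then performs one or more *trials*. A trial at accuracy level $\lambda$ plays $2d$ actions, each in a single block, with shorter blocks for the actions that look worse. For a block with rewards $y_{i,1},\dots,y_{i,H_i}$ and mean $\overline y_i$, we define the *bridge statistic*
$$D_i=\max_{k\in[H_i]}\Big|\sum_{j=1}^k(y_{i,j}-\overline y_i)\Big|.$$
If the bridges are small, the trial *passes* and the estimate is replaced. Otherwise, a new trial is run with $\lambda$ doubled. No action is ever eliminated, so errors made before the dynamics became visible can be corrected.

---

**Algorithm 1: DynLin-Bridge**

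**Input:** $\kappa>0$ (default $\kappa=1$).

Set $L_1=\lceil d\kappa^2+1/(d\kappa^2)\rceil$, $L_m=2^{m-1}L_1$, $f_m=\kappa\sqrt{d/L_m}$, $\widehat{\mathbf h}_1=\mathbf 0$, and $\lambda_1=1$.

For each epoch $m=1,2,\dots$:

1. Compute $\widehat{\mathbf u}_m\in\arg\max_{\mathbf u\in\mathcal U}\langle\widehat{\mathbf h}_m,\mathbf u\rangle$ and let $\widehat\Delta_m(\mathbf u)=\min\{2,\langle\widehat{\mathbf h}_m,\widehat{\mathbf u}_m-\mathbf u\rangle\}$.
2. Play $\widehat{\mathbf u}_m$ for $dL_m$ rounds.
3. For $\lambda=\lambda_m,2\lambda_m,4\lambda_m,\dots$, run the following trial, until one passes.
   - Let $w(\mathbf u)=\lambda/(\lambda+\widehat\Delta_m(\mathbf u))$.
   - Choose $\mathbf a_1,\dots,\mathbf a_{2d}\in\mathcal U$, with repetitions allowed, to maximize $\det\mathbf V$, where $\mathbf V=\sum_iw_i\mathbf a_i\mathbf a_i^\top$ and $w_i=w(\mathbf a_i)$.
   - For $i\in[2d]$, play $\mathbf a_i$ for $H_i=\lceil w_iL_m\rceil$ consecutive rounds and record $\overline y_i$ and $D_i$.
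   - The trial passes if $\sum_iw_iD_i^2/H_i^2\le\lambda^2$.
4. Using the trial that passed, set $\widehat{\mathbf h}_{m+1}=\mathbf V^{-1}\sum_iw_i\overline y_i\mathbf a_i$ and $\lambda_{m+1}=\max\{f_{m+1},\lambda/4\}$.

---

Ties are broken by a fixed measurable rule.

### 3.1 Self-Normalized Inequality for the Bridge Statistic

The statistic $D_i$ does not change when a constant is added to the rewards, so it is not obvious that it controls the error of $\overline y_i$. It does so because a martingale with small increments is unlikely to travel far while staying close to a straight line.

**Theorem 3.1 (Bridge Inequality).** *Split a finite, square-integrable martingale difference sequence into consecutive blocks of fixed lengths $H_i$. Let $S_{i,k}$ be the sum of the first $k$ terms of block $i$, let $\xi_i^*$ be the largest absolute value of a term in that block, and let*
$$W_{i,k}=\min_{\beta\in\mathbb R}\;\max_{0\le j\le k}|S_{i,j}-\beta j| .$$
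*For all fixed weights $c_i\ge0$ and every $a\ge0$,*
$$\mathbb E\Big[\Big(\sum_ic_iS_{i,H_i}^2\Big)\,\mathbb 1\Big\{\sum_ic_iW_{i,H_i}^2\le a\Big\}\Big]\le168\,a+173\sum_ic_i\,\mathbb E[(\xi_i^*)^2].$$

The accumulated variance of a block does not appear on the right-hand side. Moreover, the statistic has no window length to be matched to $\tau$. These two properties allow the algorithm to run without knowing $\nu$ or $\rho$.

### 3.2 Regret Analysis

We can now state the main result.

**Theorem 3.2 (Upper Bound).** *Under Assumptions 2.1 and 2.2, for every $\kappa>0$ and every $T\ge1$, DynLin-Bridge satisfies*
$$\mathbb ER(T)\le C\left(d(\kappa+\nu)\sqrt T+\frac{d\,\Gamma^2}{\kappa^2}\log^2\Big(e+\frac{\Gamma}{\kappa^2}\Big)+\Gamma\right).$$

*Proof Sketch.* We track the additive error $\gamma_m$ up to which $\widehat\Delta_m$ and $\Delta$ agree within a factor $2$. A trial costs $\mathcal O(dL_m(\gamma_m+\lambda))$. By Theorem 3.1, a passed trial contracts $\gamma_m$ and adds an error of order $\lambda$, apart from transients. By Lemma 2.1, and again apart from transients, trials with $\lambda\gg\nu\sqrt{d/L_m}$ rarely fail. A potential function, equal to $\gamma_m$ times the number of doublings that $\lambda$ may still need, pays for the failed trials. The leading term comes from second moments alone, which is why it has no logarithm. The full proof is in Appendix A.2. $\square$

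Together with Theorem 2.2, this determines the minimax regret. Below, the policy may depend on the action set.

**Corollary 3.3 (Minimax Regret).** *Let $\sigma\ge1$, $X\in[1,\infty]$, and $T\ge d^2\nu_*^2$. Then*
$$\frac{d\,\nu_*\sqrt T}{96}\;\le\;\inf_{\text{policy}}\;\sup_{\mathcal C(d,\rho,\sigma,X)}\mathbb ER(T)\;\le\;C\,d\,\nu_*\sqrt T ,$$
*and the upper bound is attained with $\kappa=\nu_*$. For arbitrary $\sigma,X>0$, the same inequalities hold for all sufficiently large $T$.*

The next statement follows the convention of (1). It hides $\Phi,\Omega,B,U,\|\mathbf x_1\|$, and it hides $X$ wherever $X<\infty$ is assumed.

**Corollary 3.4 (Explicit Rates).** *Let $\overline\tau\ge\tau$. For all $T\ge1$:*

*(i) If $X<\infty$ and $\kappa=\sigma+\sqrt{\overline\tau}$, then $\mathbb ER(T)\le\mathcal O\big(d(\sigma+\sqrt{\overline\tau})\sqrt T\big)$.*

*(ii) If $X=\infty$ and $\kappa=(1+\sigma)\overline\tau$, then $\mathbb ER(T)\le\mathcal O\big(d(1+\sigma)\overline\tau\sqrt T+\tau^2\big)$.*

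*(iii) If $\kappa=1$, then*
$$\mathbb ER(T)\le\begin{cases}\mathcal O\big(d(\sigma+\sqrt\tau)\sqrt T\big)+\widetilde{\mathcal O}\big(d(\tau^2+\sigma^2)\big)&\text{if }X<\infty,\\[2pt] \mathcal O\big(d(1+\sigma\tau)\sqrt T\big)+\widetilde{\mathcal O}\big(d(\tau^4+\sigma^2\tau^3)\big)&\text{if }X=\infty.\end{cases}$$

**Remark 3.1 (Comparison with DynLin-UCB).** Part (i) uses the same assumptions as (1). It lowers the powers $1$ and $3/2$ of $\overline\tau$ to $1/2$, and it removes the logarithms and the additive term. Hence the open question has a two-sided answer: for bounded states the upper bound was loose, and for Gaussian states the lower bound was loose. When $\sigma<\overline\tau^{-1/2}$, one should instead take $\kappa$ of order $\nu$ in Theorem 3.2. The leading term is then optimal, although the additive term may exceed (1) over short horizons.

**Remark 3.2 (Knowledge of $\rho$).** Mussi et al. (2023) argue that a bound on $\rho$ must be known, since $\rho=1-1/T$ forces linear regret. That argument excludes a guarantee that is uniform in $\rho$, but it does not exclude a policy that adapts to $\rho$. Part (iii) gives such a policy, with a leading term that depends on the true $\tau$. By Theorem 2.3, its additive $\tau^2$ is optimal for $d=1$, up to logarithms.

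## 4. Related Works

**Bandits with Dynamics or Memory** The closest work is Mussi et al. (2023), from which we take the model and the notion of offline regret. Choi et al. (2025) and Hwang et al. (2026) study latent linear dynamics with bilinear rewards. The latter obtain $\widetilde{\mathcal O}(\sqrt T)$ regret with a quadratic dependence on the action dimension and a tuning that uses $\rho$ and $T$. Liu and Jia (2026) show that a known, deterministic, finite memory has only an additive cost. Theorem 2.2 shows that a noisy state makes the cost multiplicative. Abélès et al. (2025) treat linear bandits with mixing noise, using a delay tuned to the mixing time.

**Average-Reward Reinforcement Learning** The quantity $v_t$ plays the role of a bias function. For tabular MDPs with observed states, Zamir et al. (2026) prove variance-dependent regret bounds, control the cumulative variance by the bias span, and show that not knowing the span costs its square. Lemma 2.1(b) and Theorem 2.3 are DLB counterparts of the last two facts. Their algorithm counts state visits and does not apply to a hidden, continuous state.

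**Exploration and Design** The weights $w$ are a form of inverse gap weighting (Abe and Long, 1999). Zhu et al. (2022) combined this rule with a reweighted optimal design, and the two-sided comparison of true and estimated gaps follows Simchi-Levi and Xu (2022). The design on $2d$ points is a volumetric spanner (Hazan and Karnin, 2016), and the exchange argument in Lemma A.1 is that of Madan et al. (2019) and Bhaskara et al. (2023). The hypercube argument in Theorem 2.2 is standard (Lattimore and Szepesvári, 2020, Chapter 24); we apply it to a Wright–Fisher chain.

**Martingale Tools** Lemma 2.1(a) is the classical martingale–coboundary decomposition (Gordin, 1969; Beveridge and Nelson, 1981). Normalizing a mean by its own bridge is an established technique in asymptotic inference (Lobato, 2001; Li et al., 2023). Our finite-sample version combines the running-maximum identity behind the martingales of Azéma and Yor (1979), used pathwise as in Acciaio et al. (2013), with the stopping argument of Lenglart (1977).

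## 5. Discussion and Conclusions

We have shown that the minimax regret of a DLB equals, up to a constant, that of a static linear bandit with noise level $\nu_*$. The leading term can be reached without knowing the stability of the system, at an additive cost.

Several questions remain. We have not characterized horizons shorter than those in Corollary 3.3. We do not know whether the factor $d$ in the additive term is necessary, nor whether $\tau^4$ is the right adaptation cost for unbounded states. Our guarantees hold in expectation, and we have neither optimized the constants nor evaluated the algorithm empirically. Finally, the design step may be expensive for general action sets, although the proof only needs optimality under the exchange of one point.

## A. Proofs and Derivations

### A.1 Proofs of Section 2

**Proof of Lemma 2.1.** Write $\zeta_t=\langle\mathbf g,\boldsymbol\epsilon_t\rangle$.

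*(a)* Since $\mathbf g^\top(\mathbf I-\mathbf A)=\boldsymbol\omega^\top$,
$$v_t-v_{t+1}=\mu_t-\zeta_t,\qquad\text{where }\ \mu_t=\langle\boldsymbol\omega,\mathbf x_t\rangle-\mathbf g^\top\mathbf B\mathbf u_t .\tag{2}$$
The claim follows from $y_t=J(\mathbf u_t)+\mu_t+\eta_t$.

*(b)* A $b^2$-subgaussian variable has second moment at most $b^2$. The largest of at most $T$ squares of such variables has mean at most $Cb^2\log(eT)$. Since $\xi_t^2\le2\eta_t^2+2\zeta_t^2$, these facts handle the contribution of $\eta_t$. It remains to treat $\zeta_t$, which is conditionally $\sigma^2G^2$-subgaussian.

Suppose first that $X_T<X$. Then $X>X_T\ge2\Phi\sigma\sqrt{\tau\log(eT)}$. This gives $\sigma G\sqrt{\log(eT)}\le\Gamma$. It also gives $\sigma G\le\sigma\sqrt{\Omega\Phi\tau G}\le X\sqrt{\Omega G}$, so that $\nu=\sigma+\sigma G$. Both claims follow from subgaussianity.

Suppose now that $X_T=X$. Then $|v_t|\le GX\le\Gamma$. By (2), $\zeta_t=v_{t+1}-\mathbb E[v_{t+1}|\mathcal F_t]$, so $|\zeta_t|\le2\Gamma$, which proves the second claim.

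For the first claim, let $\overline{\mathbf x}(\mathbf u)=(\mathbf I-\mathbf A)^{-1}\mathbf B\mathbf u$. This is the limit of $\mathbb E\mathbf x_t$ when $\mathbf u$ is always played, so its norm is at most $X$. Hence $|\mu_t|=|\langle\boldsymbol\omega,\mathbf x_t-\overline{\mathbf x}(\mathbf u_t)\rangle|\le2\Omega X$, and
$$\mathbb E[\zeta_t^2|\mathcal F_t]=\mathbb E[v_{t+1}^2|\mathcal F_t]-(v_t-\mu_t)^2\le\mathbb E[v_{t+1}^2|\mathcal F_t]-v_t^2+4\Omega GX^2 .$$
After telescoping, the conditional mean of $\sum_{t=s}^{s+H-1}\zeta_t^2$ is at most $\Gamma^2+4\Omega GX^2H$. It is also at most $\sigma^2G^2H$. The smaller of the two bounds is at most $\Gamma^2+4\nu^2H$.

*(c)* If $X_T=X$, then $|v_t|\le\Gamma$ always. Otherwise, write
$$\mathbf x_t=\Big(\mathbf A^{t-1}\mathbf x_1+\sum_{j<t}\mathbf A^{t-1-j}\mathbf B\mathbf u_j\Big)+\sum_{j<t}\mathbf A^{t-1-j}\boldsymbol\epsilon_j .$$
The bracket has norm at most $\Phi(\|\mathbf x_1\|+BU\tau)$. The inner product of $\mathbf g$ with the last sum is zero-mean and $\sigma^2G^2\Phi^2\tau$-subgaussian. Therefore
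$$|\mathbb Ev_t|\le G\Phi(\|\mathbf x_1\|+BU\tau)\le\Gamma,\tag{3}$$
and $\mathbb P(|v_t|>GX_T)\le2(eT)^{-2}$. A union bound over $t\le T$ concludes the proof. $\square$

**Proof of Theorem 2.2.** For each $s\in\{\sigma,\ \min\{\sigma\tau,X\sqrt\tau\}\}$, we prove the lower bound $ds\sqrt T/48$. This suffices because the larger value of $s$ is at least $\nu_*/2$.

*Reduction to testing.* Let
$$\delta=\frac{ds}{24\sqrt T}\le1,\qquad\mathcal U=\{\pm1/\sqrt d\}^d,\qquad\mathbf h\in\{\pm\delta/\sqrt d\}^d,$$
so that $J^*=\delta$. We construct one instance for each $\mathbf h$, with trajectory law $\mathbb P_{\mathbf h}$, such that:

- **(P1)** $\mathbb E_{\mathbf h}\sum_ty_t=\sum_t\alpha_t\mathbb E_{\mathbf h}\langle\mathbf h,\mathbf u_t\rangle$ for constants $\alpha_t\in[0,1]$ that do not depend on $\mathbf h$;
- **(P2)** $\mathrm{KL}(\mathbb P_{\mathbf h},\mathbb P_{\mathbf h'})\le1/4$ whenever $\mathbf h$ and $\mathbf h'$ differ in one coordinate.

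If $\mathbf h$ and $\mathbf h'$ differ in coordinate $i$, Pinsker's inequality bounds the total variation distance by $1/2$. Hence
$$\tfrac12\big(\mathbb E_{\mathbf h}[h_iu_{t,i}]+\mathbb E_{\mathbf h'}[h_i'u_{t,i}]\big)=\tfrac{h_i}2\big(\mathbb E_{\mathbf h}u_{t,i}-\mathbb E_{\mathbf h'}u_{t,i}\big)\le\frac{\delta}{2d}.$$
So the average of $\mathbb E_{\mathbf h}\langle\mathbf h,\mathbf u_t\rangle$ over $\mathbf h$ is at most $\delta/2$. By (P1), the average regret is at least $T\delta/2=ds\sqrt T/48$. In checking (P2), we use $|\langle\mathbf h-\mathbf h',\mathbf u\rangle|=2\delta/d$.

*The case $s=\sigma$.* Let the state be identically zero, and take $\boldsymbol\theta=\mathbf h$ and $\eta_t\sim\mathcal N(0,\sigma^2)$. Then (P1) holds with $\alpha_t=1$, and the divergence is $2T\delta^2/(d\sigma)^2\le1/4$.

*The case $s=\min\{\sigma\tau,X\sqrt\tau\}$.* Let $r=s/\sqrt\tau=\min\{\sigma\sqrt\tau,X\}$ and $N=\lceil8\tau\rceil\le9\tau$. Since $T\ge d^2\tau$, we have $\delta\le r/2$. Starting from $z_1=1/2$, define
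$$q_t=\frac12+\frac{\langle\mathbf h,\mathbf u_t\rangle}{2r}\in\Big[\frac14,\frac34\Big],\qquad p_t=\rho z_t+(1-\rho)q_t,\qquad Nz_{t+1}\sim\mathrm{Bin}(N,p_t),$$
and set $y_t=x_t=r(2z_t-1)$. Then $x_1=0$, $|x_t|\le X$, and
$$x_{t+1}=\rho x_t+(1-\rho)\langle\mathbf h,\mathbf u_t\rangle+\epsilon_t,\qquad\epsilon_t=2r(z_{t+1}-p_t).\tag{4}$$
By Hoeffding's lemma, $\epsilon_t$ is conditionally subgaussian with parameter $r^2/N\le\sigma^2$. Thus the instance belongs to the class, has $J(\mathbf u)=\langle\mathbf h,\mathbf u\rangle$, and satisfies (P1) with $\alpha_t=1-\rho^{T-t}$.

Near the endpoints of $[0,1]$ the noise is small and transitions are informative, so we show that the chain avoids them. Let $\pi_t=\rho z_t+(1-\rho)/4\le p_t$. For $Z\sim\mathrm{Bin}(N,p)$, we have $\mathbb E[1/(Z+1)]\le1/((N+1)p)$. Therefore
$$\mathbb E\big[(z_{t+1}+1/N)^{-1}\,\big|\,\mathcal F_t\big]\le1/\pi_t .$$
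Since $N\ge8\tau$, we have $\pi_{t+1}\ge\rho(z_{t+1}+1/N)+(1-\rho)/8$. By convexity of $x\mapsto1/x$,
$$\mathbb E[1/\pi_{t+1}]\le\rho\,\mathbb E[1/\pi_t]+8(1-\rho).$$
As $1/\pi_1\le4$, we get $\mathbb E[1/\pi_t]\le8$ for all $t$. By symmetry, the same holds with $1-z_t$ in place of $z_t$.

Let $p_t'$ be the success probability under $\mathbf h'$ after the same history. Then $p_t'\ge\pi_t$, symmetrically $1-p'_t\ge\rho(1-z_t)+(1-\rho)/4$, and $|p_t-p_t'|=\delta/(\tau rd)$. The chain rule and the $\chi^2$ bound on the Bernoulli divergence give
$$\mathrm{KL}(\mathbb P_{\mathbf h},\mathbb P_{\mathbf h'})\le\sum_{t=1}^T\frac{N\delta^2}{(\tau rd)^2}\,\mathbb E_{\mathbf h}\Big[\frac1{p_t'}+\frac1{1-p_t'}\Big]\le\frac{144\,T\delta^2}{s^2d^2}=\frac14 .$$

When $X=\infty$, one may also use (4) with i.i.d. $\epsilon_t\sim\mathcal N(0,\sigma^2)$. The divergence is then $2T\delta^2/(d\sigma\tau)^2\le1/4$, so the bound holds for Gaussian systems as well. $\square$

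**Proof of Theorem 2.3.** Let $I_1,I_2,\dots$ be i.i.d. Bernoulli variables with mean $1/\tau$. Set $x_1=0$, and let $x_{t+1}=u_t$ if $I_t=1$ and $x_{t+1}=x_t$ otherwise. Let $y_t=x_t-u_t/2$. Then $x_t\in\{0,1\}$ and $\mathbb E[x_{t+1}|\mathcal F_t]=\rho x_t+(1-\rho)u_t$. This is a DLB in $\mathcal C(1,\rho,1,1)$ with $J(u)=u/2$.

Run the policy on this instance and on the static one with the same internal randomness. Denote the actions on the static instance by $u_t^0$. They are independent of $(I_t)$ and satisfy $\mathbb E\sum_tu_t^0\le2K$. The two runs coincide unless $I_tu_t^0=1$ for some $t\le T$, which has probability at most $2K/\tau=1/4$. Hence
$$\mathbb E\sum_tu_t\le2K+T/4\le T/2 .$$
Moreover, $\mathbb E\sum_tx_t=\sum_t(1-\rho^{T-t})\mathbb Eu_t\le\mathbb E\sum_tu_t$. So $\mathbb E\sum_ty_t\le T/4$, whereas $TJ^*=T/2$. $\square$

### A.2 Proofs of Section 3

**Proof of Theorem 3.1.**

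*Step 1: a pathwise inequality.* Fix a block and drop its index. Denote its terms by $\xi_j$, and let
$$\overline S_k=\max_{0\le j\le k}S_j,\qquad\underline S_k=\min_{0\le j\le k}S_j,\qquad I_k=\sum_{j=1}^k(\overline S_{j-1}+\underline S_{j-1})\xi_j .$$
We claim that
$$S_k^2\le4I_k+21W_k^2+5(\xi^*)^2 .\tag{5}$$

Whenever $\overline S_j>\overline S_{j-1}$, we have $S_j=\overline S_j$. So the increment of $2\overline S_jS_j-\overline S_j^2$ at step $j$ equals $2\overline S_{j-1}\xi_j+(\overline S_j-\overline S_{j-1})^2$. Since $0\le\overline S_j-\overline S_{j-1}\le\xi^*$, the squares sum to at most $\xi^*\overline S_k$. Applying the same argument to $-S$ and adding,
$$(2\overline S_kS_k-\overline S_k^2)+(2\underline S_kS_k-\underline S_k^2)\le2I_k+\xi^*(\overline S_k-\underline S_k).\tag{6}$$

Inequality (5) is invariant under $S\mapsto-S$, so we may assume that a slope $\beta\ge0$ attains $W_k$. For $j\le k$, we then have $-W_k\le S_j\le\beta k+W_k\le S_k+2W_k$. Hence
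$$-W_k\le\underline S_k\le0,\qquad0\le\overline S_k-S_k\le2W_k .$$
The first bracket in (6) equals $S_k^2-(\overline S_k-S_k)^2$, which is at least $S_k^2-4W_k^2$. The second is at least $-2W_k|S_k|-W_k^2$. Therefore
$$S_k^2\le2I_k+5W_k^2+2W_k|S_k|+\xi^*|S_k|+3\xi^*W_k .$$
We bound the last three terms by $S_k^2/4+4W_k^2$, by $S_k^2/4+(\xi^*)^2$, and by $\frac32(W_k^2+(\xi^*)^2)$, respectively. Rearranging gives (5).

*Step 2: growth of $W$.* The sequence $W_k$ is adapted and nondecreasing, with $W_0=W_1=0$. For $k\ge2$, let $\beta$ attain $W_{k-1}$. Then $|\beta|\le|S_1|+W_{k-1}$, so
$$|S_k-\beta k|\le W_{k-1}+|\xi_k|+|\beta|\le2W_{k-1}+2\xi^*.$$
Thus $W_k^2\le8W_{k-1}^2+8(\xi^*)^2$.

*Step 3: stopping.* Let $k_i(t)$ be the number of terms of block $i$ among the first $t$ terms of the sequence, and let $Q_t=\sum_ic_iW_{i,k_i(t)}^2$. Let $t^*$ be the first time at which $Q_t>a$, or the final time if there is none. By Step 2,
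$$Q_{t^*}\le8a+8\sum_ic_i(\xi_i^*)^2 .$$
On the event in the statement, $t^*$ is the final time. So the expectation to be bounded is at most $\mathbb E\sum_ic_iS_{i,k_i(t^*)}^2$. The process $\sum_ic_iI_{i,k_i(t)}$ is a martingale started at zero, and $t^*$ is a bounded stopping time. By (5) and optional stopping,
$$\mathbb E\sum_ic_iS_{i,k_i(t^*)}^2\le21\,\mathbb EQ_{t^*}+5\sum_ic_i\mathbb E[(\xi_i^*)^2]\le168\,a+173\sum_ic_i\mathbb E[(\xi_i^*)^2].\qquad\square$$

We now turn to the algorithm. Let $\gamma_m\in[0,2]$ be the smallest nonnegative number such that
$$\Delta(\mathbf u)\le2\widehat\Delta_m(\mathbf u)+\gamma_m\quad\text{and}\quad\widehat\Delta_m(\mathbf u)\le2\Delta(\mathbf u)+\gamma_m\qquad\text{for all }\mathbf u\in\mathcal U.$$
The *error* $\mathcal E\ge0$ of a trial is defined by $\mathcal E^2=\sum_iw_i(\overline y_i-J(\mathbf a_i))^2$. The first lemma is deterministic.

**Lemma A.1 (Contraction).** *If epoch $m$ ends with a trial of level $\lambda$ and error $\mathcal E$, then*
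$$\gamma_{m+1}\le\frac{\gamma_m+\lambda}{12}+\frac{48\,\mathcal E^2}{\lambda}.$$

*Proof.* The matrix $\mathbf V$ is invertible because $\mathcal U$ spans $\mathbb R^d$. Fix $\mathbf u\in\mathcal U$, and let $\mathbf z=\sqrt{w(\mathbf u)}\,\mathbf u$, $\mathbf z_i=\sqrt{w_i}\,\mathbf a_i$, and $\ell=\|\mathbf z\|_{\mathbf V^{-1}}^2$. Replacing $\mathbf a_i$ by $\mathbf u$ multiplies $\det\mathbf V$ by
$$(1-\|\mathbf z_i\|_{\mathbf V^{-1}}^2)(1+\ell)+(\mathbf z_i^\top\mathbf V^{-1}\mathbf z)^2,$$
which is at most $1$ by maximality. Summing over $i\in[2d]$ gives $d(1+\ell)+\ell\le2d$. Thus $\ell\le1$, that is, $\|\mathbf u\|_{\mathbf V^{-1}}^2\le1/w(\mathbf u)$.

Next, $\|\widehat{\mathbf h}_{m+1}-\mathbf h\|_{\mathbf V}\le\mathcal E$, because the left-hand side is the norm of an orthogonal projection of the vector $(\sqrt{w_i}(\overline y_i-J(\mathbf a_i)))_i$. By the Cauchy–Schwarz and AM–GM inequalities,
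$$|\langle\widehat{\mathbf h}_{m+1}-\mathbf h,\mathbf u\rangle|\le\mathcal E\sqrt{\frac{\lambda+\widehat\Delta_m(\mathbf u)}{\lambda}}\le\frac{\lambda+\widehat\Delta_m(\mathbf u)}{48}+\frac{12\mathcal E^2}\lambda\le\frac{\Delta(\mathbf u)}{24}+q,$$
where $q=(\lambda+\gamma_m)/48+12\mathcal E^2/\lambda$.

It follows that $\max_{\mathbf u}\langle\widehat{\mathbf h}_{m+1},\mathbf u\rangle$ is within $q$ of $J^*$. So the new estimated gap of $\mathbf u$, before clipping, is within $\Delta(\mathbf u)/24+2q$ of $\Delta(\mathbf u)$. Clipping at $2$ does not increase this distance, as $\Delta(\mathbf u)\le2$. Hence $\gamma_{m+1}\le4q$. $\square$

**An auxiliary run** Fix $T$, and let $\widetilde v_t$ be the projection of $v_t$ onto $[-\Gamma,\Gamma]$. In the *auxiliary run*, the algorithm acts on the true system but receives the rewards $J(\mathbf u_t)+\xi_t+\widetilde v_t-\widetilde v_{t+1}$. We let it continue beyond round $T$.

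By Lemma 2.1(a, c), the true and auxiliary runs can be coupled so that their first $T$ actions agree with probability at least $1-1/T$. In the true run, Lemma 2.1(a) gives
$$\mathbb ER(T)=\mathbb ER^{\rm off}(T)+\mathbb E[v_{T+1}-v_1].\tag{7}$$
Since the offline regret lies in $[0,2T]$, we obtain
$$\mathbb ER(T)\le\mathbb ER^{\rm off}_{\rm aux}(T)+2+2\Gamma .\tag{8}$$

Until the end of the proof of Theorem 3.2, we consider only the auxiliary run. Let $M$ be the smallest $m$ with $dL_m\ge T$, and define
$$b_m=\frac{\Gamma^2}{\kappa^2L_m},\qquad\Lambda_m=C_0\big(\nu\sqrt{d/L_m}+f_m+b_m\big),$$
where $C_0\ge1$ is a universal constant fixed in the next proof. The choice of $L_1$ ensures $f_m\le1$ and $f_mL_m\ge1$. Every level used in epoch $m$ is at least $f_m$.

**Lemma A.2 (One Trial).** *Consider a trial of level $\lambda$ in an epoch $m<M$. Conditionally on the past at its start,*
$$\mathbb P(\text{fail})\le\Lambda_m^2/\lambda^2,\qquad\mathbb E\big[\mathcal E^2\,\mathbb 1\{\text{pass}\}\big]\le C(\lambda^2+f_mb_m).$$

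*Proof.* Given the past, the design is fixed and $H_i\le L_m\le T$. Set $c_i=w_i/H_i^2$. From $H_i\ge w_iL_m$ and $1/w_i\le1+2/\lambda\le3/f_m$, we get
$$\sum_ic_iH_i\le\frac{2d}{L_m},\qquad\Gamma^2\sum_ic_i\le\frac{6d\,\Gamma^2}{f_mL_m^2}=6f_mb_m .\tag{9}$$
Let $S_{i,k}$ be the partial sums of $\xi_t$ in block $i$. By telescoping,
$$\sum_{j=1}^ky_{i,j}=kJ(\mathbf a_i)+S_{i,k}+r_{i,k},\qquad|r_{i,k}|\le2\Gamma .\tag{10}$$

Hence $D_i\le2\max_k|S_{i,k}|+4\Gamma$. Doob's $L^2$ inequality and Lemma 2.1(b) give $\mathbb ED_i^2\le C(\nu^2H_i+\Gamma^2)$. By (9),
$$\mathbb E\sum_ic_iD_i^2\le C(\nu^2d/L_m+f_mb_m)\le\Lambda_m^2$$
for $C_0$ large enough. Markov's inequality yields the first claim.

For the second claim, taking the slope $\overline y_i-J(\mathbf a_i)$ in (10) shows that $W_{i,H_i}\le D_i+2\Gamma$. So a trial that passes satisfies
$$\sum_ic_iW_{i,H_i}^2\le a:=2\lambda^2+48f_mb_m .$$
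Also by (9) and (10), $\mathcal E^2\le2\sum_ic_iS_{i,H_i}^2+48f_mb_m$. Finally, $\sum_ic_i\mathbb E[(\xi_i^*)^2]\le Cf_mb_m$ by Lemma 2.1(b) and (9). The claim follows from Theorem 3.1. $\square$

**Proof of Theorem 3.2.** By (8), it suffices to bound the offline regret of the auxiliary run.

If $M=1$, then $T\le dL_1\le4\max\{d^2\kappa^2,\kappa^{-2}\}$. The offline regret is then at most $2T\le4d\kappa\sqrt T+8/\kappa^2$, as required. Assume from now on that $M\ge2$.

*Step 1: the levels used in an epoch.* Let $m<M$. By Lemma A.2, epoch $m$ ends almost surely. Let $\mathcal L_m$ be the set of levels it uses, let $\lambda_m^+$ be the last one, and let $\mathbb E_m$ be the expectation given the past at its start. For every $m$, define
$$\phi_m(\lambda)=1+\log_2^+(\Lambda_m/\lambda).$$

For each $\lambda\in\{2^j\lambda_m:j\ge0\}$, the trial of level $\lambda$ is run and fails with conditional probability at most $\min\{1,\Lambda_m^2/\lambda^2\}$. At most $\phi_m(\lambda_m)$ of these levels lie below $\Lambda_m$. Moreover, $\lambda_m^+$ equals $\lambda_m$ plus the sum of the failed levels. Summing geometric series,
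$$\mathbb E_m|\mathcal L_m|\le1+\phi_m(\lambda_m)+\tfrac43\le4\phi_m(\lambda_m),\qquad\mathbb E_m\lambda_m^+\le\lambda_m+4\Lambda_m .\tag{11}$$
We also have $\sum_{\lambda\in\mathcal L_m}\lambda\le2\lambda_m^+$ and $\sum_{\lambda\in\mathcal L_m}\lambda\log_2^+(\Lambda_m/\lambda)\le\Lambda_m\sum_{k\ge0}(k+1)2^{-k}=4\Lambda_m$. Therefore
$$\mathbb E_m\sum_{\lambda\in\mathcal L_m}\lambda\phi_m(\lambda)\le2\lambda_m+12\Lambda_m .\tag{12}$$
Since $\lambda_{m+1}\le f_{m+1}+\lambda_m^+/4$, inequality (11) also gives
$$\mathbb E\lambda_{m+1}\le\tfrac14\mathbb E\lambda_m+2\Lambda_m .\tag{13}$$

*Step 2: the potential.* Let $\Psi_m=\gamma_m\phi_m(\lambda_m)$. Since $\Lambda_{m+1}\le\Lambda_m$ and $\lambda_{m+1}\ge\lambda_m^+/4$,
$$\phi_{m+1}(\lambda_{m+1})\le\phi_m(\lambda_m^+)+2\le3\phi_m(\lambda_m^+)\le3\phi_m(\lambda_m).$$
Let $\mathcal E_\lambda$ be the error of the trial of level $\lambda$. Exactly one trial of the epoch passes, so Lemma A.1 yields
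$$\Psi_{m+1}\le\frac{\Psi_m}4+\sum_{\lambda\in\mathcal L_m}\phi_m(\lambda)\Big(\frac\lambda4+\frac{144\,\mathcal E_\lambda^2}{\lambda}\Big)\mathbb 1\{\text{trial }\lambda\text{ passes}\}.$$
Whether a trial is run is decided before it starts, so Lemma A.2 applies to each term. All levels are at least $f_m$, which gives $\sum_{\lambda\in\mathcal L_m}\phi_m(\lambda)f_m/\lambda\le2\phi_m(f_m)$. Together with (12),
$$\mathbb E_m\Psi_{m+1}\le\tfrac14\Psi_m+C\big(\lambda_m+\Lambda_m+b_m\phi_m(f_m)\big).$$
Now $\phi_m(f_m)\le\phi_m(b_m)+\log_2^+(b_m/f_m)$ and $b_m\phi_m(b_m)\le2\Lambda_m$. Setting $\Lambda_m'=\Lambda_m+b_m\log_2^+(b_m/f_m)$, we obtain
$$\mathbb E\Psi_{m+1}\le\tfrac14\mathbb E\Psi_m+C(\mathbb E\lambda_m+\Lambda_m').\tag{14}$$

*Step 3: summing the recursions.* We have $L_1\le3\max\{d\kappa^2,1/(d\kappa^2)\}$. If $d\kappa^2\ge1$, then $f_1\ge1/\sqrt3$. Otherwise, $b_1\ge d\Gamma^2/3\ge1/3$. In both cases $\Lambda_1\ge1/3$, so
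$$\lambda_1+\Psi_1\le1+2(1+\Lambda_1)\le11\Lambda_1 .$$
If nonnegative numbers satisfy $z_{m+1}\le z_m/4+r_m$ for $m<M$, then $L_{m+1}=2L_m$ implies
$$\sum_{m\le M}L_mz_m\le2L_1z_1+4\sum_{m<M}L_mr_m .$$
Applying this first to (13) and then to (14),
$$\sum_{m\le M}L_m\,\mathbb E[\lambda_m+\Psi_m]\le C\sum_{m<M}L_m\Lambda_m' .\tag{15}$$

*Step 4: the cost of the epochs.* The exploitation phase of epoch $m$ costs at most $dL_m\gamma_m$. In a trial of level $\lambda$, we have $H_i\widehat\Delta_m(\mathbf a_i)\le\lambda L_m+2\le3\lambda L_m$. So the trial costs
$$\sum_iH_i\Delta(\mathbf a_i)\le2dL_m(\gamma_m+6\lambda).$$
By (11) and (12), an epoch $m<M$ has expected cost at most $CdL_m\mathbb E[\Psi_m+\lambda_m+\Lambda_m]$.

Since $dL_M\ge T$, the first $T$ rounds are contained in the epochs $m<M$ and the exploitation phase of epoch $M$. Gaps are nonnegative and $\gamma_M\le\Psi_M$, so (15) gives
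$$\mathbb ER^{\rm off}_{\rm aux}(T)\le Cd\sum_{m<M}L_m\Lambda_m'\le Cd(\kappa+\nu)\sum_{m<M}\sqrt{dL_m}+\frac{Cd\,\Gamma^2}{\kappa^2}\sum_{m:\,b_m>f_m}\Big(1+\log_2\frac{b_m}{f_m}\Big).$$
The first sum is at most $C\sqrt T$, because $dL_{M-1}<T$. For the second, $L_m\ge2^{m-1}d\kappa^2$ gives
$$\frac{b_m}{f_m}=\frac{\Gamma^2}{\kappa^3\sqrt{dL_m}}\le2^{-(m-1)/2}\Big(\frac{\Gamma}{\kappa^2}\Big)^2 .$$
So both the number of its terms and the size of each term are at most $C\log(e+\Gamma/\kappa^2)$. Inequality (8) completes the proof. $\square$

**Proof of Corollaries 3.3 and 3.4.** We first show that the bound of Theorem 3.2 is $\mathcal O(d\kappa\sqrt T)$, with a constant that depends only on $K$, whenever
$$\kappa\ge1,\qquad T\ge\kappa^2,\qquad\nu\le K\kappa,\qquad\Gamma\le K\big(\kappa^2+\kappa^{3/2}\sqrt{\log(eT)}\big).\tag{16}$$
Let $z=\sqrt T/\kappa\ge1$. Then $\log(eT)=1+2\log\kappa+2\log z\le2\kappa(1+\log z)$, so $\Gamma/\kappa^2\le3K\sqrt{1+\log z}$. The last two terms of Theorem 3.2 are therefore $\mathcal O(d\kappa^2z)=\mathcal O(d\kappa\sqrt T)$.

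*Corollary 3.3.* For $\sigma,X\ge1$, we have $\nu_*^2\ge\tau$, so the lower bound is Theorem 2.2. For the upper bound, take $\kappa=\nu_*\ge\sigma$ and recall that $G\le\tau$ on the class.

- If $X\sqrt\tau\le\sigma\tau$, then $GX_T\le\tau X\le\tau X^2\le\kappa^2$.
- Otherwise $\kappa\ge\sigma\tau$, and $GX_T\le\tau^2+2\sigma\tau^{3/2}\sqrt{\log(eT)}\le\kappa^2+2\kappa^{3/2}\sqrt{\log(eT)}$.

In both cases, (16) holds with $K=3$. For arbitrary fixed $\sigma,X>0$, we have $\Gamma=\mathcal O(\sqrt{\log(eT)})$ uniformly over the class. The last two terms of Theorem 3.2 are then $o(\sqrt T)$, which gives the final assertion.

*Corollary 3.4(i).* Here $\nu\le\sigma+X\Omega\sqrt{\Phi\tau}$ and $\Gamma\le1+X\Omega\Phi\tau+\sigma\sqrt{\log(eT)}$, so (16) holds when $T\ge\kappa^2$. When $T<\kappa^2$, we use $\mathbb E[y_t|\mathcal F_t]=J(\mathbf u_t)+\mu_t$ and the bound $|\mu_t|\le2\Omega X$ from the proof of Lemma 2.1, which is valid for every finite $X$. This gives $\mathbb ER(T)\le(2+2\Omega X)T=\mathcal O(\kappa\sqrt T)$.

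*Corollary 3.4(ii).* Here $\nu=\mathcal O(\sigma\tau)$ and $\Gamma=\mathcal O(\tau^2+\sigma\tau^{3/2}\sqrt{\log(eT)})$, so (16) holds when $T\ge\kappa^2$. When $T<\kappa^2$, equations (3) and (7) give $\mathbb ER(T)\le2T+\mathcal O(\tau^2)\le2\kappa\sqrt T+\mathcal O(\tau^2)$.

*Corollary 3.4(iii).* Substitute $\kappa=1$ and the bounds on $\nu$ and $\Gamma$ from the two previous cases into Theorem 3.2. $\square$
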